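# Near-Optimal Swap Regret for Unknown-Game Bandits without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract**—In unknown-game bandits, $N$ agents repeatedly play a general-sum game, and each sees only the expected reward of its own action. The best known swap regret is $\tilde O(T^{1/4})$, and it is proved for agents that move in lockstep. We let an adaptive adversary decide when each agent updates and how late the others feel the update, with no bound on relative speeds or delays. For a fixed number of actions and at most $T$ rounds per agent, we prove that the optimal swap regret is $\sqrt N\ln T$, up to a factor $O(\ln(N\ln T))$, whenever $N\le T^{1/100}$. We also give an efficient algorithm that knows neither $N$ nor $T$ and has swap regret $O(\sqrt N A^3\ln^3(AT/\delta))$ with probability $1-\delta$, for $A$ actions. Its key property holds against any adversary: the squared movements of its strategy have a polylogarithmic sum along *every* subsequence of rounds.

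## I. INTRODUCTION

A bandit learner repeatedly chooses an action and sees the reward of that action alone. In *unknown-game bandits* [1], the rewards come from a game against other learners, about whom the agent knows nothing. Congestion control and network selection are the motivating examples. The performance measure is *swap regret* [2], which governs how fast joint play approaches the correlated equilibria (CE).

Against an adversary, regret of order $\sqrt T$ is unavoidable. Huang and Pan [1] showed that it falls to $\tilde O(T^{1/4})$ when all agents use optimistic follow-the-regularized-leader (OFTRL). They asked whether the logarithmic rate known under full information is attainable.

Their applications raise a second problem. Flows with different round-trip times do not update together, and agents unaware of each other have no shared round counter. Fast convergence relies on the opponents barely moving between two observations. Yet a fast opponent may update arbitrarily often during one round of a slow agent. We therefore ask: *how fast can an unknown game be learned without a common clock?*

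The two problems have a common obstacle, which is visible in [1]. There, each action's reward is predicted by its last observed value, so each action is itself an observer that looks at the game at irregular times. The usual bound on squared path length does not protect such an observer. A point circling at speed $T^{-1/2}$ for $T$ steps has squared path length $O(1)$. Sampled once per half-turn, it makes order $\sqrt T$ large jumps.

We control squared movement along all subsequences at once, and obtain three results.

1. **An efficient algorithm** (Corollary V.3). It has swap regret $O(\sqrt N A^3\ln^3(AT/\delta))$ with probability $1-\delta$ under every schedule. It needs neither $N$ nor $T$, and it keeps a $\sqrt T$ rate, up to logarithms, against arbitrary opponents.
2. **A sharper upper bound** (Theorem V.4). There are learners with swap regret $O(A^3\sqrt{N\ln\ln T}\,\ln(AT))$. They are tuned to $N$ and $T$, and we do not know how to implement them efficiently.
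3. **A nearly matching lower bound** (Theorem V.5). With two actions, all learners suffer $\Omega(\sqrt N\ln T/\sqrt{\ln(N\ln T)})$ in some game. Bounded regret is impossible even for two agents.

The lockstep case of either upper bound answers the question of [1]. Throughout, we keep the feedback of [1], [3], in which rewards are averaged over the opponents' mixed strategies.

## II. RELATED WORKS

**Faster Regret Convergence:** With full information and lockstep play, optimism reduced individual regret to $O(T^{1/4})$ [4] and then to a polylogarithm [5]. Swap regret $O(\ln T)$ was proved in [6]. External regret is now known to be bounded independently of $T$ [7]–[9], with the bound $O(\sqrt N\ln A)$ in [9].

With bandit feedback, Wei and Luo [3] obtained $\tilde O(T^{1/4})$ for the sum of external regrets in two-agent zero-sum games. The same rate for swap regret in general games [1] is, to our knowledge, the best published one. Zhang [11] recently proved a squared path-length bound for the bandit algorithm of [10]. It concerns external regret against oblivious sequences, so it does not cover opponents that learn.

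**Asynchronous Learning:** Friedman and Shenker [12] argued that asynchrony is central to learning on the Internet. Fast rates under delayed feedback are studied in [13]–[15]. There the agents share a round counter, and the guarantees degrade with the delays. For agent-dependent delays, the fast rate of [15] is for two-agent zero-sum games with communication. Convergence under asynchronous updates is studied in [16] for a restricted class of games. We know of no published $o(\sqrt T)$ swap-regret bound for general games under arbitrary schedules.

**Sources of the Techniques:** We use the reduction of [2] and the last-observation predictor of [1], [3]. From [6] we take the log-barrier, the Markov chain tree argument, and the use of nonnegative swap regret to bound movement. Obtaining $\sqrt N$ through the Hellinger distance is due to [9].

Our dyadic weights resemble nested Lookahead [17], and we analyze them by Rademacher–Menshov chaining (see [18]). The high-probability bonus follows ideas in [19], [20]. Theorem V.4 uses minimax duality and posterior sampling [21]–[23], together with a form of Taylor's estimate for Brownian variation [24]. The lower bound ends with a Lai–Robbins change of measure [25].

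## III. PROBLEM FORMULATION

Agent $n\in[N]$ has an action set $\mathcal A_n$ of size $A_n\ge2$ and a reward function $u_n:\prod_i\mathcal A_i\to[0,1]$. Let $A_{\max}:=\max_nA_n$. The agents do not know the game, and they randomize privately and independently.

Each agent counts its own rounds and starts by committing to a mixed strategy $p_n^1$. A *scheduler* then repeats the following steps until it chooses to stop.

1. It picks an agent $n$, currently in its round $t$. It also picks a *view* $\mu_n^t$, which is a distribution over index vectors $j=(j_i)_{i\ne n}$ of strategies $p_i^{j_i}$ already committed to.
2. The reward vector of the round is
$$u_n^t(a):=\mathbf E_{j\sim\mu_n^t}\,\mathbf E_{a_{-n}\sim\bigotimes_{i\ne n}p_i^{j_i}}\big[u_n(a;a_{-n})\big].$$
3. An action $a_n^t\sim p_n^t$ is drawn. Agent $n$ sees only $a_n^t$ and $u_n^t(a_n^t)$, and commits to $p_n^{t+1}$.

The scheduler may randomize and may use all strategies and actions so far. The only constraint is that views do not go backwards: each vector in the support of $\mu_n^{t+1}$ is coordinatewise at least each vector in the support of $\mu_n^t$. A schedule has *horizon* $T$ if no agent is given more than $T$ rounds, counting an unfinished one.

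Point masses at $(t,\dots,t)$ give the model of [1]. Point masses at the current indices give asynchronous updates, and older indices give order-preserving delays. General views describe rewards averaged over the duration of a round.

Suppose agent $n$ completes $T_n$ rounds. For $F:\mathcal A_n\to\mathcal A_n$, define
$$\mathrm{Reg}_n(F):=\sum_{t=1}^{T_n}\sum_a p_n^t(a)\big(u_n^t(F(a))-u_n^t(a)\big),\qquad R_n^{\rm swa}:=\max_F\mathbf E[\mathrm{Reg}_n(F)].$$
Replacing $p_n^t(a)$ by $\mathbf 1[a_n^t=a]$ does not change the expectation, so $R_n^{\rm swa}$ is the swap regret of [1].

**Definition III.1.** A distribution $\mathbf P$ over joint actions is an *$\epsilon$-CE* if $\mathbf E_{a\sim\mathbf P}[u_n(F(a_n);a_{-n})-u_n(a)]\le\epsilon$ for all $n$ and $F$.

When discussing one agent, we drop $n$. The rest of the system is then an *adaptive environment*, which picks $u^t\in[0,1]^A$ after seeing $p^1,\dots,p^t$ and $a^1,\dots,a^{t-1}$. Let $m^t(a)$ be the last reward observed for $a$ before round $t$, or $0$ if there is none. Put
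$$e^t:=u^t-m^t,\qquad \mathcal E_t:=\sum_{s\le t}e^s(a^s)^2 .$$
The agent can compute its prediction error $\mathcal E_t$.

## IV. THE DYADIC-OFTRL-BANDIT ALGORITHM

For a positive row-stochastic $A\times A$ matrix $Q$, let $\psi(Q):=-\sum_{a,b}\ln(AQ(a,b))$. For $\theta\in\mathbb R^{A\times A}$, let
$$\Phi(\theta):=\max_Q\{\langle\theta,Q\rangle-\psi(Q)\}.$$
Write $Q(\theta)=\nabla\Phi(\theta)$ for the maximizer and $p(\theta)$ for its stationary distribution. If $2^j$ is the largest power of two dividing $t$, write $j(t):=j$ and $\pi(t):=t-2^j$.

---

**Algorithm 1** Dyadic-OFTRL-Bandit

**Input:** $A$ and $\delta\in(0,1)$. Set $L=\max\{6,\lceil\log_2(A/\delta)\rceil\}$.

**Start of an epoch.** Let $\mathcal E$ denote the total prediction error so far. Neither $\mathcal E$ nor the predictor is ever reset. Set $\theta^0=r^0=0$ and
$$S=\max\{A^4L^2,4\mathcal E\},\quad\beta=\frac{AL}{\sqrt S},\quad\eta=\frac{\beta}{40L},\quad c_j=1+\frac{j+1}{L}.$$

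**For** rounds $t=1,2,\dots$ of the epoch:

1. Set $\bar p^t=p(\theta^{t-1})$, $\ \xi^t=\theta^{t-1}+\eta\,\bar p^t(m^t)^\top$ and $Q^t=Q(\xi^t)$.
2. Commit to $p^t=p(\xi^t)$. Observe $a^t$ and $u^t(a^t)$.
3. Set $\displaystyle\hat u^t(b)=m^t(b)+\mathbf 1[a^t=b]\,\frac{e^t(b)+\beta e^t(b)^2}{\max\{p^t(b),2^{-5L}\}}$.
4. Set $r^t=\max\{r^{t-1},1/Q^t\}$ entrywise, and $Z^t=\eta\,p^t(\hat u^t)^\top+\frac14(r^t-r^{t-1})$.
5. Set $\displaystyle\theta^t=\theta^{\pi(t)}+\frac1{c_{j(t)}}\sum_{s=\pi(t)+1}^tZ^s$.
6. If $t=2^L-1$, double $L$ and start a new epoch. Otherwise, if $\mathcal E>S$, start a new epoch.

---

The main idea is in line 5. The binary expansion of $t$ cuts the past into dyadic blocks. OFTRL would weight all blocks equally, whereas we give longer blocks slightly less weight. Each merger of two blocks then pulls the state a little toward an earlier state. This produces a negative term in the regret at every time scale, and these terms pay for the movement at that scale.

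The terms $\beta e^t(b)^2$ and $r^t-r^{t-1}$ are bonuses needed for the high-probability bound. The epochs remove the need to know $N$ and $T$.

## V. ANALYTICAL RESULTS

Let $H(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$. The *square variation* of a sequence $x$ is
$$\mathcal V(x):=\sup_{t_0<t_1<\dots<t_k}\ \sum_{i=1}^k d(x^{t_i},x^{t_{i-1}})^2,$$
where $d=H$ for strategies and $d$ is the $\ell_\infty$ distance for reward vectors. All $O(\cdot)$ constants are absolute.

### A. Regret Bounds

The first lemma removes the schedule from the analysis.

**Lemma V.1.** *On every run,*
$$\mathcal E_t\le A\big(1+\mathcal V(u^1,\dots,u^t)\big)\qquad\text{and}\qquad\mathcal V(u_n)\le\sum_{i\ne n}\mathcal V(p_i).$$

*Proof.* The first play of an action contributes at most $1$ to $\mathcal E_t$. Its later plays contribute squared increments of $u$ along one subsequence. This proves the first inequality.

Let $v(j)$ be the reward vector against $\bigotimes_{i\ne n}p_i^{j_i}$. Total variation is at most $H$, and $H^2$ is subadditive over products. Hence
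$$\|v(j)-v(j')\|_\infty^2\le\sum_{i\ne n}H\big(p_i^{j_i},p_i^{j'_i}\big)^2 .$$
Fix the run and draw $j^t\sim\mu_n^t$ independently, so that $u_n^t=\mathbf E[v(j^t)]$. Each coordinate of $j^t$ is nondecreasing in $t$. Summing the last display along any subsequence therefore gives at most $\sum_{i\ne n}\mathcal V(p_i)$. Jensen's inequality finishes the proof. ∎

**Theorem V.2.** *Let $\Lambda:=\ln(AT/\delta)$. Algorithm 1 satisfies the following in every adaptive environment.*

*(a) On every run and for every $T$, $\ \mathcal V(p^1,\dots,p^T)=O(A^3\Lambda^4)$.*

*(b) With probability at least $1-\delta$, for all $T$ and $F$, the regret after $T$ rounds is*
$$\mathrm{Reg}(F)=O\big(A^3\Lambda^2+A\Lambda\sqrt{\mathcal E_T}\big).$$

*Proof Sketch.* The details are in Appendix B.

1. Convexity turns each change of weight in line 5 into a Bregman divergence between $\theta^{\pi(t)}$ and $\theta^t$.
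2. The identity map has zero regret, so these divergences have a small sum.
3. The pairs $(\pi(t),t)$ form a tree of depth at most $L$. Any subsequence of rounds crosses each edge at most twice, which gives (a).
4. The bonuses cancel the estimation error, which gives (b). ∎

**Corollary V.3.** *Suppose all agents run Algorithm 1 with the same $\delta$. Fix any game, scheduler and agent $n$. With probability at least $1-\delta$, at all times,*
$$\max_F\mathrm{Reg}_n(F)=O\big(\sqrt N\,A_{\max}^3\ln^3(A_{\max}T/\delta)\big),$$
*where $T$ is the largest number of rounds that any agent has begun.*

*Proof.* Lemma V.1 and Theorem V.2(a) bound the prediction error of agent $n$ by $O(NA_{\max}^4\ln^4(A_{\max}T/\delta))$. Substitute this into Theorem V.2(b). ∎

Part (a) holds for every feedback sequence in $[0,1]$. Agent $n$ therefore keeps this guarantee even if the other agents' observations are noisy or corrupted. If the others do not follow the algorithm at all, then $\mathcal E_T\le T$ still gives regret $\tilde O(A^3+A\sqrt T)$.

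### B. The Optimal Rate

**Theorem V.4.** *Given $N$, $A_{\max}$ and $T\ge16$, there are learners such that, in every game and under every schedule of horizon $T$, every agent has*
$$R_n^{\rm swa}=O\big(A_{\max}^3\sqrt{N\ln\ln T}\,\ln(A_{\max}T)\big).$$

*Proof Sketch.* By the minimax theorem, we may assume that $F$ and the environment are drawn from a known prior. The learner plays the stationary distribution of the posterior mean of $F$, viewed as a stochastic matrix. This matrix is a martingale, which forces its square variation to be small. See Appendix C. ∎

**Theorem V.5.** *There are constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $2\le N\le T^{1/100}$. For any $N$ two-action learners, which may know $N$ and $T$, there are a game and a schedule of horizon $T$ with*
$$\max_nR_n^{\rm swa}\ \ge\ c\,\ln T\cdot\max\Big\{1,\sqrt{\frac{N}{\ln(N\ln T)}}\Big\}.$$
*This holds even if $F$ is restricted to constant maps.*

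*Proof Sketch.* An agent with low regret must approach its best response when it runs alone for long enough. We use this to operate a binary counter made of agents. The counter flips one reward of a further agent order $K$ times, where $K\approx N\ln T/\ln(N\ln T)$. These flips simulate $K$ pulls of a stochastic arm, which costs $\Omega(\sqrt{K\ln T})$. See Appendix D. ∎

For two actions, the two bounds differ by a factor $O(\ln(N\ln T))$.

### C. Time and Space Complexity

A round of Algorithm 1 solves $2A$ monotone scalar equations, one for each row of $Q(\theta^{t-1})$ and $Q(\xi^t)$. It also computes two stationary distributions, in $O(A^3)$ operations. Line 5 needs only the states and prefix sums of $Z$ at $t,\pi(t),\pi(\pi(t)),\dots$, so the memory is $O(A^2\Lambda)$ numbers. As in [1], we assume exact arithmetic, and the agents exchange no messages.

## VI. CONVERGENCE TO CORRELATED EQUILIBRIUM

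Consider flows with arbitrary round-trip times $\tau_1,\dots,\tau_N>0$. Agent $n$ holds $p_n^t$ during $[(t-1)\tau_n,t\tau_n)$, and its reward is averaged over that interval. Let $p_n(s)$ be its strategy at real time $s$.

**Corollary VI.1.** *Suppose all agents run Algorithm 1. With probability at least $1-N\delta$, for every $h>0$ the distribution $\frac1h\int_0^h\bigotimes_np_n(s)\,ds$ is an $\epsilon$-CE with*
$$\epsilon=O\Big(\frac{\max_n\tau_n}{h}\,\sqrt N\,A_{\max}^3\ln^3\frac{A_{\max}T}{\delta}\Big),\qquad T=1+\Big\lfloor\frac h{\min_n\tau_n}\Big\rfloor .$$

*Proof.* Let each view give every index vector the fraction of the round during which it is in force. The gain of agent $n$ from $F$ is at most $(\tau_n/h)(\mathrm{Reg}_n(F)+1)$, where the $1$ covers its unfinished round. Apply Corollary V.3 to each agent. ∎

Up to logarithms, the error is inversely proportional to the number of rounds of the slowest agent. The ratio of the speeds enters only through a logarithm.

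## VII. CONCLUSION

Without a common clock, the optimal swap regret of unknown-game bandits is $\sqrt N\ln T$, up to a factor $O(\ln(N\ln T))$. An efficient algorithm attains this rate up to further logarithms, without knowing $N$, $T$ or the schedule. It remains open to attain the bound of Theorem V.4 efficiently and to find the optimal dependence on the number of actions.

## APPENDIX

### A. Useful Facts

Let $\phi(x):=x-1-\ln x$ and $D(\theta',\theta):=\Phi(\theta')-\Phi(\theta)-\langle Q(\theta),\theta'-\theta\rangle$. We use the elementary inequalities
$$\phi(e^x)\ge\tfrac13\min\{1,x^2\},\qquad\phi(1+x)\ge\tfrac14\min\{|x|,x^2\},\qquad\phi(1+x)\le x^2. \tag{1}$$
They hold for all $x$, for $x>-1$, and for $x\ge-\frac12$, respectively.

**Lemma A.1.** *Let $Q=Q(\theta)$ and $Q'=Q(\theta')$. Then $D(\theta',\theta)=\sum_{a,b}\phi(Q(a,b)/Q'(a,b))$. If $y(a,b):=Q(a,b)(\theta'-\theta)(a,b)\le\frac12$ for all $a,b$, then $D(\theta',\theta)\le\sum_{a,b}y(a,b)^2$.*

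*Proof.* By first-order optimality,
$$\theta(a,b)+1/Q(a,b)\ \text{ does not depend on }b. \tag{2}$$
We have $D(\theta',\theta)=\langle\theta',Q'-Q\rangle+\sum\ln(Q'/Q)$. Applying (2) to $\theta'$ gives the first claim. Applying (2) to $\theta$ gives $D(\theta',\theta)=\sum[y(x-1)-\phi(x)]$, where $x=Q'/Q$ entrywise. The supremum of each term over $x>0$ is $\phi(1-y)\le y^2$. ∎

**Lemma A.2.** *If positive stochastic matrices $Q,Q'$ have stationary distributions $p,p'$, then*
$$H(p,p')^2\le A\sum_{a,b}\min\Big\{1,\ln^2\frac{Q(a,b)}{Q'(a,b)}\Big\}.$$
*In particular, $H(p(\theta),p(\theta'))^2\le3A\,D(\theta',\theta)$.*

*Proof.* Let $\rho_a:=\max_b|\ln(Q(a,b)/Q'(a,b))|$ and $\rho:=\sum_a\rho_a$. If some $\rho_a>1$, use $H^2\le2\le A$.

Otherwise we use the Markov chain tree theorem [26]. It states that $p(b)$ is proportional to the sum, over spanning trees directed toward $b$, of the product of the entries of $Q$ on the edges. Each tree uses each row at most once, so $|\ln(p(b)/p'(b))|\le2\rho$. Since $(\sqrt x-\sqrt y)^2\le\frac{x+y}8\ln^2\frac xy$, we get $H^2\le\rho^2\le A\sum_a\rho_a^2$.

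The last claim follows from (1) and Lemma A.1. ∎

**Lemma A.3.** *Let $X_s\ge-\frac12$ be bounded and adapted, with conditional means $\bar X_s$. With probability at least $1-e^{-\lambda}$, we have $\sum_{s\le t}(X_s-X_s^2-\bar X_s)\le\lambda$ for all $t$.*

*Proof.* By (1), $e^{x-x^2}\le1+x$ for $x\ge-\frac12$. The exponential of the sum is therefore a supermartingale. Apply Ville's inequality. ∎

**Lemma A.4.** *Let $T\ge16$. Let $X_1,\dots,X_T$ be a martingale taking finitely many values in $[\gamma,1]$, where $0<\gamma\le\frac12$ and $X_1$ is constant. Then*
$$\mathbf E\Big[\sup_{t_0<\dots<t_k}\sum_i\min\Big\{1,\ln^2\frac{X_{t_i}}{X_{t_{i-1}}}\Big\}\Big]=O\big(\ln(1/\gamma)\ln\ln T\big).$$

*Proof.* Let $B$ be a Brownian motion. Each step of $X$ is a mixture of mean-preserving steps with at most two values. Such a step can be realized by running the martingale $X_1e^{B_s-s/2}$ until it hits one of those values. We may thus assume that $X_t=X_1e^{B_{\sigma_t}-\sigma_t/2}$ for nondecreasing stopping times $\sigma_t$, and that the continuous process stays in $[\gamma,1]$ up to $\sigma_T$. Optional stopping gives $\mathbf E[\sigma_T]\le2\ln(1/\gamma)$.

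Let $V_k$ be the supremum of $\sum(\Delta B)^2$ over at most $T$ non-overlapping subintervals of $[k,k+1]$. At most one increment starts in $[k,k+1)$ and ends after $k+1$. The supremum in the lemma is therefore at most $\sum_{k\ge0}\mathbf 1[k<\sigma_T](2+2V_k)$. As $V_k$ is independent of $\{k<\sigma_T\}$, it suffices to show $\mathbf E[V_0]=O(\ln\ln T)$.

For $0\le i<2^j$, let $\omega_{j,i}$ be the range of $B$ on the window $[i2^{-j},(i+2)2^{-j}]$. Then $\omega_{j,i}^2$ has the law of $2^{1-j}\omega^2$, where $\Pr[\omega^2>x]\le2e^{-x/8}$. An interval with length in $(2^{-j-1},2^{-j}]$ lies in one of these windows, and a window holds at most four non-overlapping such intervals. Hence, for any $\lambda>0$ and $J\ge1$,
$$V_0\le\lambda+4\sum_{j<J}\sum_i\big(\omega_{j,i}^2-\lambda2^{-j-1}\big)_++T\Big(\sum_i\omega_{J,i}^4\Big)^{1/2}.$$
The last term covers the intervals of length at most $2^{-J}$. Taking expectations gives $\mathbf E[V_0]\le\lambda+O(Je^{-\lambda/32})+O(T2^{-J/2})$. Choose $J=\lceil2\log_2T\rceil$ and $\lambda=32\ln J$. ∎

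### B. Proof of Theorem V.2

Steps 1–5 concern the first $t<2^L$ rounds of one epoch. If round $t$ is unfinished, complete it arbitrarily for the proof of (a). Throughout,
$$A\le2^L,\qquad\beta\le1/A,\qquad1\le c_j\le2,\qquad\sum_{s\le t}e^s(a^s)^2\le S+1\le2S .$$

**Step 1: Bound the range.** Let $W:=2^{7L}$. Then $1+\sum_s\|\hat u^s\|_\infty\le W$. So $\xi^s(a,b)$ is a number in $[-W,W]$ plus a bonus in $[0,r^{s-1}(a,b)/4]$. Each row of $Q^s$ has an entry of at least $1/A$, so (2) gives
$$1/Q^s(a,b)\le A+2W+\tfrac14\max r^{s-1}.$$
By induction, every entry of $r^s$ is at most $4W\le2^{8L}$.

**Step 2: Use the dyadic weights.** Consider a block $B=(s,s+2^j]\subseteq(0,t]$ with $2^j\mid s$. Let $Z_B:=\sum_{i\in B}Z^i$ and
$$f_B(c):=c\,\big[\Phi(\theta^s+Z_B/c)-\Phi(\theta^s)\big],\qquad\Delta_B:=f_B(c_j).$$
The function $f_B$ is the perspective of a convex function, so it is convex. Its derivative is $f_B'(c)=-D(\theta^s,\theta^s+Z_B/c)$. Since $c_j-c_{j-1}=1/L$,
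$$\Delta_B+\tfrac1LD(\theta^s,\theta^s+Z_B/c_j)\le f_B(c_{j-1}). \tag{3}$$

If $j\ge1$, let $B',B''$ be the left and right halves of $B$. Line 5 gives $\theta^{s+2^{j-1}}=\theta^s+Z_{B'}/c_{j-1}$, so the right side of (3) equals $\Delta_{B'}+\Delta_{B''}$. If $j=0$, it equals $\Phi(\theta^s+Z^{s+1})-\Phi(\theta^s)$, because $c_{-1}=1$.

Let $0=t_0<\dots<t_k=t$ satisfy $t_{i-1}=\pi(t_i)$, and put $B_i:=(t_{i-1},t_i]$. Apply (3) recursively inside each $B_i$. Keeping only the divergences of the blocks $(\pi(s),s]$ gives
$$\sum_i\Delta_{B_i}+\frac1L\sum_{s\le t}D(\theta^{\pi(s)},\theta^s)\le\sum_{s\le t}\big[\Phi(\theta^{s-1}+Z^s)-\Phi(\theta^{s-1})\big]. \tag{4}$$

Fix a positive stochastic matrix $P$, and let $\Gamma(\theta):=\Phi(\theta)-\langle\theta,P\rangle+\psi(P)$. Then $\Gamma\ge0$ and $\Gamma(0)=\psi(P)$. The coefficients $c_{j(t_i)}$ decrease in $i$, so summation by parts gives
$$\sum_i\Delta_{B_i}-\sum_{s\le t}\langle Z^s,P\rangle=\sum_ic_{j(t_i)}\big[\Gamma(\theta^{t_i})-\Gamma(\theta^{t_{i-1}})\big]\ge-2\psi(P). \tag{5}$$

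**Step 3: Bound one round.** By the definition of $D$, the $s$-th term on the right of (4) equals
$$\langle Z^s,Q^s\rangle+D(\theta^{s-1}+Z^s,\xi^s)-D(\theta^{s-1},\xi^s).$$
The entrywise product of $Q^s$ and $\theta^{s-1}+Z^s-\xi^s$ is $y_1+y_2+y_3$, where
$$\begin{aligned}y_1(a,b)&=\eta\,Q^s(a,b)\,(p^s(a)-\bar p^s(a))\,m^s(b),\\ y_2(a,b)&=\eta\,Q^s(a,b)\,p^s(a)\,(\hat u^s(b)-m^s(b)),\\ y_3(a,b)&=\tfrac14\big(1-r^{s-1}(a,b)/r^s(a,b)\big).\end{aligned}$$
We bound the three parts separately.

- We have $|y_1|\le\eta$. By Lemma A.2, $\sum y_1^2\le4\eta^2H(p^s,\bar p^s)^2\le12A\eta^2D(\theta^{s-1},\xi^s)$.
- Stationarity gives $\sum_ap^s(a)Q^s(a,b)=p^s(b)$, so $\sum|y_2|\le2\eta|e^s(a^s)|$.
- We have $0\le y_3\le\frac14$. Let $Y_s:=\sum y_3$. Step 1 and $1-x\le\ln(1/x)$ give $\sum_sY_s\le\frac14A^2(1+8L\ln2)\le2A^2L$.

Thus Lemma A.1 applies. As $36A\eta^2\le\frac12$, it gives
$$D(\theta^{s-1}+Z^s,\xi^s)\le\tfrac12D(\theta^{s-1},\xi^s)+12\eta^2e^s(a^s)^2+\tfrac34Y_s .$$
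Also, $\langle Z^s,Q^s\rangle=\eta\langle p^s,\hat u^s\rangle+Y_s$ and $12\eta^2\cdot2S\le A^2/60$.

Let $P_F$ be the $0/1$ matrix of $F$ and $U$ the uniform stochastic matrix. Take $P=(1-1/W)P_F+U/W$. Then $\psi(P)\le A^2\ln W\le5A^2L$, and Step 1 gives $\sum_s\langle Z^s,P_F-P\rangle\le1+A$. Define
$$\mathcal D:=\sum_{s\le t}\big[D(\theta^{\pi(s)},\theta^s)+D(\theta^{s-1},\xi^s)\big].$$
Combining these bounds with (4) and (5) shows that, on every run and for every $F$,
$$\eta\sum_{s\le t}\sum_ap^s(a)\big(\hat u^s(F(a))-\hat u^s(a)\big)+\frac14\sum_ar^t(a,F(a))+\frac{\mathcal D}L\le14A^2L. \tag{6}$$

**Step 4: Bound the square variation.** Taking $F$ to be the identity in (6) gives $\mathcal D\le14A^2L^2$.

Form a tree on $\{0,\dots,t\}$ in which node $s$ has parent $\pi(s)$ and label $p(\theta^s)$. For each $s\ge1$, attach to node $s-1$ a leaf labeled $p^s$. By Lemma A.2, the squared $H$-lengths of all edges sum to at most $3A\mathcal D$.

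Each attached leaf has depth at most $L$, because $s-1\le2^L-2$ has at most $L-1$ binary ones. So $H(p^s,p^{s'})^2$ is at most $2L$ times the sum of squared lengths on the path between the two leaves.

The subtree of node $s\ge1$ consists of the nodes in $[s,s+2^{j(s)})$. The attached leaves below any edge are therefore consecutive in time. Along an increasing sequence of rounds, each edge lies on at most two of the connecting paths. Hence
$$\mathcal V(p^1,\dots,p^t)\le2L\cdot2\cdot3A\mathcal D\le168A^3L^3. \tag{7}$$

**Step 5: Pass to the true rewards.** Condition on the start of the epoch. The probability of playing, during the epoch, an action with $p^s(a^s)<2^{-5L}$ is at most $2^LA2^{-5L}\le2^{-3L}$. Outside this event, the maximum in line 3 has no effect.

We apply Lemma A.3 with $\lambda=5L$, conditioning in round $s$ on everything that precedes the draw of $a^s$. First take $X_s=\beta e^s(a^s)$. This gives
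$$\sum_{s\le t}\langle p^s,\hat u^s-u^s\rangle\le4\beta S+5L/\beta. \tag{8}$$

Next fix $a,b$ and $k\in\{1,\dots,8L\}$. Let $I_s:=\mathbf 1[a^s=b]$ and $z_s:=p^s(a)/p^s(b)$. Stationarity gives $z_s\le1/Q^s(a,b)\le r^s(a,b)$. Take
$$X_s=-\beta2^{-k}z_s\,e^s(b)\,I_s\,\mathbf 1[z_s\le2^k].$$
Suppose the conclusion of Lemma A.3 holds for every $k$. Given $t$, choose $k$ with $r^t(a,b)\le2^k\le2r^t(a,b)$, which Step 1 allows. Since $X_s^2\le\beta^22^{-k}z_se^s(b)^2I_s$,
$$\begin{aligned}\sum_{s\le t}p^s(a)\big(u^s(b)-\hat u^s(b)\big)&=\sum_{s\le t}z_s\big[e^s(b)(p^s(b)-I_s)-\beta e^s(b)^2I_s\big]\\&\le\frac{5L2^k}\beta\le\frac{r^t(a,b)}{4\eta}.\end{aligned} \tag{9}$$

The total failure probability is at most $2^{-3L}+(8LA^2+1)e^{-5L}\le2^{1-3L}$. Divide (6) by $\eta$, add (8), and add (9) with $b=F(a)$ for every $a$. The $r^t$ terms cancel. For all $t$ and $F$, the regret within the epoch is at most
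$$14A^2L/\eta+4\beta S+5L/\beta\le565\,AL\sqrt S. \tag{10}$$

**Step 6: Sum over epochs.** During the first $T$ rounds, $L$ doubles only if $2^L\le T$. Hence $L=O(\Lambda)$.

An epoch that ends because $\mathcal E>S$ has added more than $3S/4$ to $\mathcal E$, so it has $S<2^{L+1}$. The next value of $S$ is at least four times larger. There are therefore at most $L$ epochs for each value of $L$.

Each boundary between epochs adds at most $2$ to the square variation. Summing (7) over the epochs, with $L$ growing geometrically, proves (a).

Let $L_0$ be the initial value of $L$. The failure probabilities sum to at most $\sum_{L\ge L_0}L2^{1-3L}\le2^{-L_0}\le\delta$. The quantity $L\sqrt S$ at least doubles from one epoch to the next, so the bounds (10) sum to at most twice the last one. The last epoch has $S\le\max\{A^4L^2,4\mathcal E_T\}$, which proves (b). ∎

### C. Proof of Theorem V.4

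Let $\ell:=\ln\ln T\ge1$.

**Lemma A.5.** *There is an absolute constant $C$ with the following property. For every $\eta\in(0,1]$, some randomized $T$-round learner satisfies, for every adaptive environment and every $F$,*
$$\mathbf E\Big[\eta\,\mathrm{Reg}(F)+\frac{\mathcal V(p)}{A\ell}\Big]\le CA^2\ln(AT)+\eta^2\,\mathbf E[\mathcal E_T]. \tag{11}$$

*Proof.* **Step 1: Reduce to a known prior.** The learner rounds its rewards down to multiples of $1/T$. This changes $\mathrm{Reg}(F)$ by at most $1$, and the rounded prediction error is at most $2\mathcal E_T+2$. It suffices to prove (11) for rewards on this grid, with $\eta^2/2$ in place of $\eta^2$.

By compactness, there is a finite set $\mathcal P$ of positive distributions with the following property. For every distribution $\bar p$ with entries at least $1/(AT)$, some $p\in\mathcal P$ has $\max_a|\ln(p(a)/\bar p(a))|\le1/T$. We restrict the learner to $\mathcal P$.

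Consider the zero-sum game in which the minimizer picks a deterministic rule for $p^t$, and the maximizer picks $F$ and a deterministic environment. The payoff is
$$\mathbf E\big[\eta\,\mathrm{Reg}(F)+\mathcal V(p)/(A\ell)-\eta^2\mathcal E_T/2\big].$$
This game is finite, and every randomized environment is a mixture of deterministic ones. By von Neumann's minimax theorem, it suffices to find a rule with payoff $O(A^2\ln(AT))$ against each prior of the maximizer.

**Step 2: Bound the Bayesian regret.** Let $\mathbf E_t$ condition on the learner's observations before round $t$. With $P_F$ and $U$ as in Appendix B, put
$$P:=(1-1/T)P_F+U/T,\qquad Q^t:=\mathbf E_t[P].$$
Each entry of $Q^t$ is a martingale in $[1/(AT),1]$. Let $\bar p^t$ be the stationary distribution of $Q^t$, and play its approximation $p^t\in\mathcal P$.

By stationarity, the regret of round $t$ is at most
$$3/T+\sum_{a,b}\bar p^t(a)\,(P-Q^t)(a,b)\,u^t(b).$$
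Under $\mathbf E_t$ we may replace $u^t$ by $e^t$, because $m^t$ is known. The action $a^t$ is conditionally independent of $(F,u^t)$, and $e^t(b)\mathbf 1[a^t=b]$ is observed. Therefore
$$\mathbf E_t\big[(P-Q^t)(a,b)\,e^t(b)\big]=\frac{\mathbf E_t\big[(Q^{t+1}-Q^t)(a,b)\,e^t(b)\,\mathbf 1[a^t=b]\big]}{p^t(b)}.$$
Let $x^t:=Q^{t+1}/Q^t-1$ entrywise. Since $\sum_a\bar p^t(a)Q^t(a,b)=\bar p^t(b)\le2p^t(b)$, the conditional regret is at most
$$3/T+2\,\mathbf E_t\big[|e^t(a^t)|\max_a|x^t(a,a^t)|\big].$$

For $|e|\le1$ and $x>-1$, considering $|x|\le1$ and $x>1$ separately and using (1) gives
$$2\eta|e||x|\le\tfrac12\eta^2e^2+2\min\{|x|,x^2\}\le\tfrac12\eta^2e^2+8\phi(1+x).$$
Since $\mathbf E_t[x^t]=0$, each entry satisfies
$$\mathbf E\sum_t\phi(1+x^t(a,b))=\mathbf E\ln\frac{Q^1(a,b)}{Q^{T+1}(a,b)}\le\ln(AT).$$
Hence $\mathbf E[\eta\,\mathrm{Reg}(F)-\eta^2\mathcal E_T/2]\le3+8A^2\ln(AT)$.

**Step 3: Bound the square variation.** Lemmas A.2 and A.4 give $\mathbf E[\mathcal V(\bar p)]=O(A^3\ell\ln(AT))$. As $H(p^t,\bar p^t)\le1/T$, we have $\mathcal V(p)\le2\mathcal V(\bar p)+1$. The payoff is thus $O(A^2\ln(AT))$. ∎

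*Proof of Theorem V.4.* Write $A=A_{\max}$. Let each agent use the learner of Lemma A.5 with $\eta^2=1/(2A^2N\ell)$. Inequality (11) remains true when $A_n$ is replaced by $A$.

For the analysis, extend each agent's run to $T$ rounds with zero rewards. This preserves its regret, does not decrease $\mathcal V(p_n)$, and adds at most $1$ to $\mathcal V(u_n)$.

Let $V:=\max_n\mathbf E[\mathcal V(p_n)]$, which is finite. By Lemma V.1, every agent has
$$\eta^2\,\mathbf E[\mathcal E_T]\le\eta^2A(2+NV)\le1+\frac V{2A\ell}.$$
Apply (11) to an agent attaining $V$, with $F$ the identity. This gives $V/(2A\ell)\le CA^2\ln(AT)+1$. Applying (11) again, to any agent and any $F$, gives $\eta R_n^{\rm swa}\le2CA^2\ln(AT)+2$. ∎

### D. Proof of Theorem V.5

For each game below, let $R$ be the supremum of $\mathbf E[\mathrm{Reg}_n(F)]$ over agents, constant maps $F$ and schedules of horizon $T$. Views are current unless stated otherwise. Unused agents affect nobody and are never scheduled.

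**Step 1: Train an agent.** Suppose an agent receives $1$ if its action equals a Boolean function of the other actions, called its *target*, and $0$ otherwise. Consider a fixed schedule in which it has completed $t$ rounds. Suppose its target now differs from a given bit $v$ with probability at most $\alpha$. This probability is over the run and over actions drawn from the current strategies.

Let the agent alone play $h$ more rounds, where $t+h\le T$. Its expected regret against $v$ is at least
$$-t+\sum_{s=t+1}^{t+h}\big(\mathbf E[p^s(1-v)]-2\alpha\big).$$
So some deterministic $s\in(t,t+h]$ satisfies
$$\mathbf E[p^s(1-v)]\le(t+R)/h+2\alpha. \tag{12}$$
To *train* the agent is to run it alone until $p^s$ is its current strategy.

**Step 2: Two agents give $\Omega(\ln T)$.** Name the first agent's actions so that the event $\mathcal G:=\{p_1^1(1)\le\frac12\}$ has probability at least $\frac12$. Give this agent the constant target $1$. The second agent has a *safe* action with reward $\frac34$ and a *risky* action with reward $a_1$. The schedules below stop at once outside $\mathcal G$.

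First let only the second agent play, for $T$ rounds. Each risky play costs at least $\frac14$, so the expected number of risky plays is at most $4R$. Put $t_i:=33^i\lceil\sqrt T\rceil$. For large $T$, at least $\frac18\ln T$ of the windows $(t_i,t_{i+1}]$ lie in $[1,T]$. Suppose $R\le\frac1{128}\ln T$. Then, for some window, with probability at least $\frac14$ the event $\mathcal G$ holds and the window has no risky play.

Now modify the schedule. After round $t_i$ of the second agent, train the first agent with $h=T$, so that $\mathbf E[p_1^s(0)]\le R/T$. Stop after round $t_{i+1}$. The safe reward reveals nothing, so the event above still has probability at least $\frac14$. The regret against the risky action is at least
$$-t_i+\tfrac14\cdot\tfrac14\cdot32t_i-T\cdot R/T\ \ge\ \sqrt T-R\ >\ R .$$
This contradiction shows that $R>\frac1{128}\ln T$.

**Step 3: Build a counter.** Let $w:=9+\lceil4\log_2(N\log_2T)\rceil$. By Step 2, we may assume $N\ge4w$. For large $T$, the assumption $N\le T^{1/100}$ gives $\log_2T\ge16w$. Let $J=2^k\ge2$ be the largest power of two not exceeding $(\log_2T)/(8w)$, and put
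$$M:=\lfloor N/2\rfloor,\qquad K:=MJ/2,\qquad\Delta:=\tfrac1{20}\sqrt{(\ln T)/K}.$$
Then $N(\log_2T)/(96w)\le K\le N\log_2T$ and $\Delta\le\frac14$.

The game uses $w+k+M+1\le N$ agents.

- There are $w$ *drivers*, each with target $1$. Their actions are named so that $\mathbf E[p^1(1)]\le\frac12$. Let $y_0$ be the AND of their actions.
- There are $k$ *counters*. Counter $i$ has target $y_{i-1}$, and $y_i$ is the XOR of $y_{i-1}$ and its action.
- There are $M$ *relays*, each with target $y_k$.
- One *observer* has a safe action with reward $\frac12$ and a risky action whose reward is the XOR of the relays' actions.

Assume for a contradiction that $R\le\Delta K/8$. In particular, $R\le K$.

We track a deterministic *nominal* action for each agent other than the observer. It starts at $0$, and training sets it to the nominal value of the agent's target. First train the counters in order, and then the relays. Call the resulting strategy profile state $0$.

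Then run $J$ stages. In stage $1$, train the drivers, which makes every nominal $y_i$ equal to $1$. In each later stage, train the counter with the largest $i$ whose nominal $y_i$ is $1$. This flips $y_i,\dots,y_k$, and so subtracts one from the binary number $y_1\cdots y_k$. Thus $y_k$ flips in every stage.

At the end of each stage, train the relays one at a time, recording a new state after each. This produces states $0,\dots,2K$. The nominal risky reward in state $s$ is $s\bmod2$.

Each training uses $h=(t+K)4^w$, and each agent is trained at most $J+1$ times. So $t+h$ never exceeds $K2^{(2w+1)(J+1)}\le2^{7wJ}\le T$.

Call the probability that a bit differs from its nominal value its *error*. Before the drivers are trained, $y_0$ has error at most $2^{-w}$, by independence. Afterwards its error is at most $w4^{-w}\le2^{-w}$.

Suppose $y_{i-1}$ has error at most $4^{i-1}2^{-w}$ whenever it is used. By (12), counter $i$ has error at most $4^{-w}+2\cdot4^{i-1}2^{-w}$ from its first training on. Hence $y_i$ has error at most $4^i2^{-w}$. By induction and (12), each relay has error at most $3J^22^{-w}$.

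Let $x_s$ be the risky reward in state $s$. Then $\mathbf E|x_s-(s\bmod2)|\le3MJ^22^{-w}$. Let $\mathcal G$ now be the event that $|x_s-(s\bmod2)|\le\Delta/2$ for all $s<2K$. By Markov's inequality,
$$\Pr[\mathcal G^c]\le\frac{12KMJ^22^{-w}}\Delta\le240\,(N\log_2T)^{7/2}\,2^{-w}\le\frac12 .$$

**Step 4: Simulate a stochastic arm.** The scheduler first runs Step 3 and stops if $\mathcal G$ fails. Otherwise it draws independent bits $\sigma_1,\dots,\sigma_K$ and runs the observer with delayed views.

*Segment* $j$ consists of the observer's rounds after its $(j-1)$-th risky play, up to and including its $j$-th. During segment $j$, the view is state $2(j-1)+\sigma_j$. These views do not go backwards. The scheduler stops after $K$ risky plays or $T$ rounds of the observer.

We compare two schedules, in which the bits have mean $\frac12-\Delta$ and $\frac12+\Delta$. Write $\Pr_-$ and $\Pr_+$ for the two laws conditioned on $\mathcal G$. Let $\nu$ be the number of risky plays.

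Fix the states, the observer's randomness, and $\sigma_1,\dots,\sigma_{j-1}$. These determine both the event $\{\nu\ge j\}$ and the number of safe plays in segment $j$. On $\mathcal G$, the conditional mean of the risky reward in segment $j$ is within $\Delta/2$ of $\frac12\pm\Delta$. Compare with the safe action in the first schedule and with the risky action in the second. Since $\Pr[\mathcal G]\ge\frac12$,
$$2R\ge\tfrac\Delta2\,\mathbf E_-[\nu],\qquad2R\ge\tfrac\Delta2\,(T-K)\Pr\nolimits_+[\nu<K]. \tag{13}$$

The first inequality gives $\mathbf E_-[\nu]\le K/2$, so $\Pr_-[\nu<K]\ge\frac12$. The Kullback–Leibler divergence between the two laws of $\sigma$ is at most $22K\Delta^2$. By data processing,
$$22K\Delta^2\ge\tfrac12\ln\frac1{\Pr_+[\nu<K]}-\ln2 .$$
Hence $\Pr_+[\nu<K]\ge\frac14e^{-44K\Delta^2}\ge\frac14T^{-1/4}$. For large $T$, the second inequality in (13) now gives $R\ge\Delta T^{3/4}/32>\Delta K/8$, a contradiction. Therefore
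$$R>\frac{\Delta K}8=\frac{\sqrt{K\ln T}}{160}=\Omega\Big(\frac{\sqrt N\,\ln T}{\sqrt{\ln(N\ln T)}}\Big).\qquad∎$$

*Remark.* The delays in Step 4 serve only to discard the event $\mathcal G^c$. They are unnecessary if regret is measured by $\mathbf E[\max_F\mathrm{Reg}_n(F)]$. In that case, interleave the trainings with the observer's rounds, and use $\max_F\mathrm{Reg}_n(F)\ge\mathbf 1_{\mathcal G}\,\mathrm{Reg}_n(F')$ for every $F'$.
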